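\documentclass[11pt,aps,pre,nofootinbib,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\idf}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eex}{\hfill$\blacksquare$}

\begin{document}

\title{Sharp limits of importance sampling based on partial tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guyader and Touchette observed that importance sampling can remain asymptotically efficient when one of $n$ random variables is left untilted. We study what can be guaranteed when only a fraction $\rho$ of the variables may be changed, at positions and with laws that can depend on the past. For an event of probability $p$, write the best second moment under this constraint as $p^r$. For i.i.d.\ variables taking finitely many values, we compute the infimum of the asymptotic exponent $r$ over all rare events, and show that it equals the infimum over sample means. The lower bound extends to finite Markov chains. The value is $2/(2-\rho)$ for fair coins. The same value is the sharp worst case on every finite alphabet when $\log(1/p)=o(n)$, where fixed positions do not suffice in general, and for convex events of Gaussian vectors when $\log\log(1/p)=o(n)$. For a Brownian motion whose drift may be changed during a fraction $\rho$ of the time, the worst case over all events is exactly $p^{2/(2-\rho)}$ for every $p$. It is attained by the extinction of a Feller diffusion.
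\end{abstract}

\maketitle

\section{Introduction}

Importance sampling (IS) estimates the probability $p$ of a rare event by simulating a modified process and weighting the samples with a likelihood factor \cite{bucklew,asmussen}. The quality of the modification is measured by the second moment of the estimator. This moment equals $p$ for direct sampling and is never below $p^2$, and a sampler that reaches $p^{2-o(1)}$ is called asymptotically efficient. The exponential tilting is efficient for events with a dominating point \cite{sadowsky} but can fail for other events \cite{glasserman}. This failure has led to state-dependent samplers, designed by means of differential games and Lyapunov functions \cite{dupuis04,dupuis07,blanchet}.

The usual samplers change the law of every variable. Guyader and Touchette \cite{gt} showed, as an application of their criterion for efficiency, that this is not always needed. Their \emph{partial exponential tilting} changes only $n-1$ of the $n$ terms of a sample mean. It is efficient for Gaussian variables. For exponential variables of mean $1$, it is efficient for the event that the mean exceeds $b>1$ exactly when $b\le2$.

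In this paper, we determine how far partial tilting can be taken. We allow a sampler to change at most $\rho n$ variables along each path, choosing their positions and their laws freely from what it has generated so far. Efficiency is then lost in general, and the question becomes how much of it can always be retained. That is, we look for the largest $r$ such that \emph{every} rare event of a given model can be estimated with second moment $p^{r-o(1)}$. The problem is set up in Sec.~\ref{secsetup}.

We answer it with two results, proved in Sec.~\ref{secresults}. The first builds a sampler from a reverse H\"older inequality for single steps of the process. It needs no large deviation principle and no additive structure of the event. The second is a lower bound on the second moment of all samplers with a given budget.

The two bounds meet in Sec.~\ref{secapp}. For i.i.d.\ variables with finitely many values, the answer is an explicit constant $s(\alpha,\rho)$, where $\alpha$ is the smallest atom, and sample means are the hardest events. This constant is $2/(2-\rho)$ for fair coins and is strictly smaller otherwise. The value $2/(2-\rho)$ is recovered on every finite alphabet if $\log(1/p)=o(n)$, and for convex Gaussian events if $\log\log(1/p)=o(n)$. We also show that the threshold $b=2$ of \cite{gt} cannot be raised by any sampler that leaves a variable unchanged. For diffusions, finally, we solve the problem without taking any limit: the worst second moment among events of probability $p$ is $p^{2/(2-\rho)}$.

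To our knowledge, this extremal problem has not been studied in IS. Its closest relative is the problem of Lichtenstein, Linial and Saks \cite{lls}, in which a player fixes $k$ of $n$ fair bits online to maximize the probability of an event, and threshold events are the worst for the player. No likelihood factor appears there. The number $2/(2-\rho)$ is also familiar from hypercontractivity. Our guarantee for fair coins can in fact be derived from Bonami's inequality \cite{bonami}, and the sampler for diffusions uses the It\^o calculation behind Neveu's proof of Gaussian hypercontractivity \cite{neveu}. We explain in Sec.~\ref{secinterp} why the general case calls for a different inequality and a different choice of positions.

\section{Importance sampling with partial tilting}
\label{secsetup}

\subsection{Samplers and budgets}

Let $(X_1,\ldots,X_n)$ take values in standard Borel spaces and have law $P$. Let $\cF_i$ be the $\sigma$-field generated by $X_1,\ldots,X_i$, and let $A$ be an event with
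\be
p=P(A)\in(0,1),\qquad \ell=\log(1/p).
\ee

A \emph{sampler} $Q$ draws the variables in order. Its law for $X_i$ given $\cF_{i-1}$ has a density $q_i$ with respect to the corresponding conditional law of $P$, and we require $q_1\cdots q_n>0$ almost surely on $A$. The likelihood factor after $i$ steps is $L_i=1/(q_1\cdots q_i)$. The estimator $L_n\idf_A$ is unbiased under $Q$, and its second moment is
\be
\EX_Q[L_n^2\idf_A]=\EX_P[L_n\idf_A].
\ee

Step $i$ is \emph{tilted} if the two conditional laws differ. This is decided by $\cF_{i-1}$, and the change need not be of exponential form. We say that $Q$ has \emph{budget} $k$ if at most $k$ steps are tilted along every path, and we define
\be
V_k(A)=\inf\{\EX_P[L_n\idf_A]: Q\text{ has budget }k\}.
\ee

The infimum is unchanged if we only admit samplers with bounded likelihood factors. Indeed, the mixture $(1-\eps)Q+\eps P$ tilts only at steps where $Q$ does, and its likelihood factors satisfy
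\be
L_i'\le\min\{1/\eps,\ L_i/(1-\eps)\}.
\label{eqmix}
\ee
In particular, we could require $Q$ to be equivalent to $P$, as is done in \cite{gt}.

\subsection{Efficiency exponent}

Fix $\rho\in(0,1)$, and consider a sequence of models and events $A_n$ with probabilities $p_n=e^{-\ell_n}\to0$. The \emph{efficiency exponent} is
\be
r_n=\frac{\log V_{\lfloor\rho n\rfloor}(A_n)}{\log p_n}\in[1,2].
\ee
The number of samples needed for a fixed relative variance is governed by the ratio $V_{\lfloor\rho n\rfloor}(A_n)/p_n^2=p_n^{r_n-2}$. Thus $r_n\to1$ means that direct sampling cannot be improved at the logarithmic scale, while $r_n\to2$ is asymptotic efficiency. In the notation of \cite{gt}, $r_n$ corresponds to the best ratio $R_Q(B)/I_P(B)$ allowed by the budget.

\subsection{Examples}

\begin{example}
\label{exgauss}
Let the $X_i$ be independent standard Gaussian variables with sample mean $M_n$, and let $A_n=\{M_n\ge1\}$, so that $\ell_n\sim n/2$. Draw the first $k$ variables from $\cN(\theta,1)$ with $\theta>0$. Bounding $\idf_{A_n}$ by $e^{2\theta n(M_n-1)}$ gives
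\be
\EX_P[L_n\idf_{A_n}]\le e^{(2n-k)\theta^2-2n\theta}.
\ee
The choice $\theta=n/(2n-k)$ yields $\liminf r_n\ge2/(2-\rho)$, which will be shown to be optimal. Since $\theta<1$, this optimal sampler does not make $A_n$ typical.\eex
\end{example}

\begin{example}
Let $A_n$ be the event that $n$ fair coins all show heads. On this single path, an untilted step contributes a factor $1/2$ to the second moment, and a tilted step contributes $1/4$ at best. Hence $V_k(A_n)=2^{-n-k}$ and $r_n\to1+\rho$, which exceeds $2/(2-\rho)$.\eex
\end{example}

The positions of the tilts play no role in these examples. For a general event, the steps that matter are revealed only as the path is generated, and the sampler must avoid spending its budget too early.

\section{Martingale approach to partial tilting}
\label{secresults}

\subsection{Cost and gain of a step}

Consider the martingale $h_i=P(A\mid\cF_i)$, which goes from $h_0=p$ to $h_n=\idf_A$. Its relative increments are $f_i=h_i/h_{i-1}$, with $f_i=1$ if $h_{i-1}=0$. For $t>0$, we write
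\be
\|f_i\|_t=\EX_P[f_i^t\mid\cF_{i-1}]^{1/t}.
\ee
This quantity is finite and nondecreasing in $t$, and $\|f_i\|_1=1$.

To obtain a second moment of order $p^s$, with $s\in(1,2)$, we follow the process $L_ih_i^s$. Products of this kind are set to zero when $h_i=0$. Define the \emph{cost} and the \emph{gain} of step $i$ by
\be
c_i=s\log\|f_i\|_s\ge0,\qquad g_i=-s\log\|f_i\|_{s/2}\ge0.
\ee
Both are known before the step is made. An untilted step multiplies the conditional mean of $L_ih_i^s$ under $P$ by $e^{c_i}$. A step tilted with
\be
q_i=\frac{f_i^{s/2}}{\EX_P[f_i^{s/2}\mid\cF_{i-1}]}
\label{eqtilt}
\ee
multiplies it by $\EX_P[f_i^{s/2}\mid\cF_{i-1}]^2=e^{-g_i}$.

Formula \eqref{eqtilt} is the known square-root rule for IS with uncontrolled randomness (see, e.g., \cite{choe}), and $h^s$ serves as a Lyapunov function in the sense of \cite{blanchet}. The condition that we need is
\be
(1-\rho)c_i\le\rho g_i,\qquad\text{that is,}\qquad
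\|f_i\|_{s/2}^{\rho}\,\|f_i\|_s^{1-\rho}\le\|f_i\|_1 .
\label{eqrh}
\ee

\subsection{Efficiency results}

The next theorem turns \eqref{eqrh} into a sampler whose budget is respected on every path. The inequality is only required at steps whose gain is below a cutoff $\gamma$.

\begin{theorem}
\label{thmmain}
Let $\rho\in(0,1)$, $s\in(1,2)$, $\eps\in(0,1]$ and $\gamma>0$. Suppose that, almost surely, \eqref{eqrh} holds at every step with $g_i\le\gamma$. Then $V_k(A)\le4p^s$ whenever
\be
k\ge(1+\eps)\rho n+\frac2\eps\log^+\frac{\gamma n}{1-\rho}+\frac{2\ell}{(2-s)\gamma}+2 .
\label{eqbudget}
\ee
\end{theorem}

\begin{proof}
Put
\be
g_*=\frac{1-\rho}{n},\qquad \sigma=\min\{1,(1+\eps)\rho\},\qquad \eta=p^{s/(2-s)}<p .
\ee
All tilts are made with \eqref{eqtilt}. Their positions are chosen as follows.
\begin{itemize}
\item A step with $g_i>\gamma$ is \emph{large} and is tilted.
\item A step with $g_i\le\min\{g_*,\gamma\}$ is \emph{small} and is not tilted.
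\item Any other step belongs to the \emph{class} $j\ge1$ for which $g_*(1+\eps)^{j-1}<g_i\le g_*(1+\eps)^j$. The $m$th step of a class is tilted if and only if $\lceil\sigma m\rceil>\lceil\sigma(m-1)\rceil$.
\end{itemize}
Let $\Gamma_i$ be the total gain of the large steps up to time $i$. We apply these rules up to and including the time
\be
\tau=\min\{i: h_i\le\eta\ \text{ or }\ \Gamma_i\ge\log(1/\eta)\ \text{ or }\ i=n\},
\ee
and tilt nothing afterwards.

We first check the budget. There are at most $1+(2/\eps)\log^+(\gamma/g_*)$ classes, and a class with $m$ steps uses $\lceil\sigma m\rceil\le\sigma m+1$ tilts. Since $\Gamma_{\tau-1}<\log(1/\eta)\le2\ell/(2-s)$, there are at most $1+2\ell/((2-s)\gamma)$ large steps up to time $\tau$. The total is bounded by the right-hand side of \eqref{eqbudget}.

Next, for $i\le\tau$, let $\Delta_i$ be the total gain of the tilted steps minus the total cost of the untilted steps, up to time $i$. We claim that
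\be
\Delta_i\ge\Gamma_i-1 .
\label{eqbalance}
\ee
The large steps contribute $\Gamma_i$. By \eqref{eqrh}, a small step costs at most $\rho/n$, so the small steps contribute at least $-1$. If $\sigma=1$, all other steps are tilted and the claim follows. Otherwise, consider a class whose gains lie in $(x,(1+\eps)x]$ and which has had $m$ steps. Its tilted steps gain at least $\sigma mx$. It has at most $(1-\rho)m$ untilted steps, and each of them costs at most $\rho(1+\eps)x/(1-\rho)$ by \eqref{eqrh}. Their total cost is thus at most $\sigma mx$. Every class therefore makes a nonnegative contribution, which proves \eqref{eqbalance}.

By the definition of cost and gain, $L_ih_i^se^{\Delta_i}$ stopped at $\tau$ is a $P$-martingale. Together with \eqref{eqbalance}, this gives
\be
\EX_P[L_\tau h_\tau^se^{\Gamma_\tau}]\le e\,p^s .
\label{eqmart}
\ee

Since $L_n=L_\tau$, the second moment is $\EX_P[L_\tau h_\tau]$. We split it according to the value of $h_\tau$. If $h_\tau>\eta$, then either $\tau=n$ and $h_\tau=1$, or $e^{\Gamma_\tau}\ge1/\eta\ge h_\tau^{1-s}$. In both cases $h_\tau\le h_\tau^se^{\Gamma_\tau}$, so this part is at most $e\,p^s$ by \eqref{eqmart}.

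For the other part, note that $L_ih_i^{s/2}$ is a $P$-supermartingale. Indeed, any step, tilted or not, multiplies its conditional mean by at most $\EX_P[f_i^{s/2}\mid\cF_{i-1}]\le1$. Hence
\be
\EX_P[L_\tau h_\tau\idf_{h_\tau\le\eta}]\le\eta^{1-s/2}\,\EX_P[L_\tau h_\tau^{s/2}]\le\eta^{1-s/2}p^{s/2}=p^s .
\ee
The two parts add up to at most $(1+e)p^s\le4p^s$.
\end{proof}

The excess of \eqref{eqbudget} over $\rho n$ can be removed in the limit.

\begin{corollary}
\label{cormain}
Let $s\in(1,2)$ and $p_n\to0$. Then $\liminf r_n\ge s$ in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{eqrh} holds at all steps, and $\log\ell_n=o(n)$;
\item[(b)] \eqref{eqrh} holds at all steps with $g_i\le\gamma$, for some $\gamma>0$ independent of $n$, and $\ell_n=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $s'\in(1,s)$, with associated costs $c_i'$ and gains $g_i'$. The convexity of $t\mapsto t\log\|f_i\|_t$ and the monotonicity of $\|f_i\|_t$ give
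\be
c_i'\le\frac{s'-1}{s-1}\,c_i,\qquad g_i'\ge\frac{s'}{s}\,g_i\ge\frac{g_i}{2}.
\ee
Therefore \eqref{eqrh} implies $(1-\rho')c_i'\le\rho'g_i'$, where $\rho'<\rho$ is defined by
\be
\frac{\rho'}{1-\rho'}=\frac{1-1/s'}{1-1/s}\,\frac{\rho}{1-\rho}.
\ee
Choose $\eps$ with $(1+\eps)\rho'<\rho$, and apply Theorem~\ref{thmmain} to $(\rho',s')$ with the cutoff $\ell_n$ in case (a) and $\gamma/2$ in case (b). The required budget is $(1+\eps)\rho'n+o(n)$, so $r_n\ge s'-(\log4)/\ell_n$ for large $n$. Now let $s'\uparrow s$.
\end{proof}

\subsection{Lower bound on the second moment}

To bound the second moment from below, we let an opponent choose the law of the path, as in the game of Dupuis and Wang \cite{dupuis04}. Our opponent uses one law at tilted steps and another at untilted steps. For a symmetric event, this makes the choice of positions irrelevant.

\begin{proposition}
\label{proplower}
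Let $P=\mu^{\otimes n}$, and let $A$ be invariant under permutations of the variables. Let $\nu_1$ and $\nu_0$ be probability measures with densities $\phi_1$ and $\phi_0$ with respect to $\mu$, and let $Y\sim\nu_1^{\otimes k}\otimes\nu_0^{\otimes(n-k)}$. Suppose that, with probability at least $1/2$,
\be
Y\in A\qquad\text{and}\qquad 2\sum_{i\le k}\log\phi_1(Y_i)+\sum_{i>k}\log\phi_0(Y_i)\le a .
\label{eqgood}
\ee
Then $V_k(A)\ge e^{-a}/16$.
\end{proposition}

\begin{proof}
Let $Q$ have budget $k$. By \eqref{eqmix}, we may assume that all $q_i$ are positive. Call the first $n-k$ untilted steps \emph{free} and the remaining $k$ steps \emph{marked}. The type of step $i$ is determined by $\cF_{i-1}$.

Build a path $X$ by using the next unused variable among $Y_1,\ldots,Y_k$ at each marked step, and the next one among $Y_{k+1},\ldots,Y_n$ at each free step. Then $X$ is a permutation of $Y$, and its law $R$ has density $\prod_{\rm marked}\phi_1(X_i)\prod_{\rm free}\phi_0(X_i)$ with respect to $P$. With $U=\prod_{\rm marked}q_i/\phi_1(X_i)$, we obtain
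\be
\EX_P[L_n\idf_A]\ge\EX_R\Big[\idf_A\,U^{-1}\prod_{\rm marked}\phi_1(X_i)^{-2}\prod_{\rm free}\phi_0(X_i)^{-1}\Big].
\label{eqopp}
\ee
Successive conditioning gives $\EX_R[U]\le1$, so $U\le4$ with probability at least $3/4$. With probability at least $1/4$, both this bound and \eqref{eqgood} hold, and the integrand in \eqref{eqopp} is then at least $e^{-a}/4$.
\end{proof}

We mostly use this result with fixed laws $\nu_j$ of finite relative entropy $H(\nu_j|\mu)$. If $k_n/n\to\rho$ and $Y\in A_n$ with probability tending to one, the law of large numbers gives
\be
\limsup_{n\to\infty}-\frac1n\log V_{k_n}(A_n)\le2\rho H(\nu_1|\mu)+(1-\rho)H(\nu_0|\mu).
\label{eqlower}
\ee

\subsection{Interpretation}
\label{secinterp}

A simpler strategy would be to tilt each step independently with probability $\rho$. To control the second moment averaged over these choices, one needs
\be
\rho e^{-g_i}+(1-\rho)e^{c_i}\le1 .
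\label{eqhyper}
\ee
In terms of $F=f_i^{s/2}$, this reads $\rho(\EX F)^2+(1-\rho)\EX F^2\le\|F\|_{2/s}^2$, which is a hypercontractive inequality. For fair coins, it holds with $s=2/(2-\rho)$ \cite{bonami}.

Condition \eqref{eqrh} replaces the arithmetic mean in \eqref{eqhyper} by a geometric mean. This is possible because the tilts are balanced within each class, so that no path is unlucky in the steps that get tilted. The difference already matters for the Gaussian increment $f=e^{\theta x-\theta^2/2}$ with $s=2/(2-\rho)$. There \eqref{eqrh} is an equality, so \eqref{eqhyper} fails for every $\theta\ne0$. Example~\ref{exfixed} below shows that even the best fixed set of positions can be strictly worse than an adaptive choice.

Like the zero-variance measure, our sampler is defined from the conditional probabilities $h_i$. The results therefore describe what a budget allows. They do not provide an algorithm for events whose conditional probabilities are unknown.

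\section{Applications}
\label{secapp}

\subsection{Finite alphabets and Markov chains}

For $\alpha\in(0,1/2]$, let
\be
D(u)=u\log\frac u\alpha+(1-u)\log\frac{1-u}{1-\alpha}
\ee
be the rate function of a Bernoulli sample mean, and define
\be
s(\alpha,\rho)=\inf\frac{2\rho D(u)+(1-\rho)D(v)}{D(\rho u+(1-\rho)v)},
\label{eqs}
\ee
where the infimum is over $u,v\in[0,1]$ with $\rho u+(1-\rho)v\ne\alpha$. The following lemma is proved in Appendix~\ref{appfinite}.

\begin{lemma}
\label{lemfinite}
We have $1<s(\alpha,\rho)\le2/(2-\rho)$, with equality on the right if and only if $\alpha=1/2$. On a finite probability space whose points all have mass at least $\alpha$, every $f\ge0$ with mean $1$ satisfies \eqref{eqrh} with $s=s(\alpha,\rho)$.
\end{lemma}

\begin{theorem}
\label{thmfinite}
Suppose that the $X_i$ take finitely many values and that all nonzero conditional probabilities of $X_i$ given $\cF_{i-1}$ are at least $\alpha\in(0,1/2]$. Let $A_n$ be arbitrary events with $0<p_n\to0$. Then:
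\begin{enumerate}
\item[(a)] $\liminf r_n\ge s(\alpha,\rho)$.
\item[(b)] If $\ell_n=o(n)$, then $\liminf r_n\ge2/(2-\rho)$.
\end{enumerate}
Both constants are optimal for every i.i.d.\ model whose least likely value has probability $\alpha$. More precisely, if $M_n$ is the frequency of that value, then:
\begin{enumerate}
\item[(c)] For every $\delta>0$, there is a half-line $B$ such that the events $\{M_n\in B\}$ are exponentially rare and $\limsup r_n\le s(\alpha,\rho)+\delta$.
\item[(d)] There are $b_n\to\alpha$ such that the events $\{M_n\ge b_n\}$ satisfy $p_n\to0$, $\ell_n=o(n)$ and $r_n\to2/(2-\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $p_n\ge\alpha^n$, part (a) follows from Lemma~\ref{lemfinite} and Corollary~\ref{cormain}(a).

For (b), fix $1<s<2/(2-\rho)$. We have
\be
\EX_P\big[1+\tfrac s2(f_i-1)-f_i^{s/2}\,\big|\,\cF_{i-1}\big]=1-e^{-g_i/2}.
\ee
The integrand is a nonnegative convex function of $f_i$ that vanishes only at $1$, and every atom has mass at least $\alpha$. Hence $\max|f_i-1|\to0$ as $g_i\to0$, uniformly over all steps and models. If $\omega_i$ is the conditional variance of $f_i$, Taylor's formula then gives, with the same uniformity,
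\be
c_i=\tfrac12s(s-1)\,\omega_i\,(1+o(1)),\qquad g_i=\tfrac12s\big(1-\tfrac s2\big)\,\omega_i\,(1+o(1)).
\ee
The condition $s<2/(2-\rho)$ is equivalent to $(1-\rho)(s-1)<\rho(1-s/2)$. Thus \eqref{eqrh} holds whenever $g_i\le\gamma$, for some $\gamma=\gamma(\alpha,\rho,s)>0$. Apply Corollary~\ref{cormain}(b), and let $s\uparrow2/(2-\rho)$.

For (c), take $u,v$ with $m=\rho u+(1-\rho)v\ne\alpha$. Let $\nu_1$ and $\nu_0$ give the least likely value probabilities $u$ and $v$, and let them be proportional to $\mu$ elsewhere. Their relative entropies are $D(u)$ and $D(v)$. Choose $b$ strictly between $\alpha$ and $m$, and let $B$ be the closed half-line with endpoint $b$ that contains $m$. Cram\'er's theorem gives $\ell_n/n\to D(b)$, and \eqref{eqlower} gives
\be
\limsup_{n\to\infty}r_n\le\frac{2\rho D(u)+(1-\rho)D(v)}{D(b)} .
\label{eqratio}
\ee
By \eqref{eqs} and the continuity of $D$, this can be made smaller than $s(\alpha,\rho)+\delta$.

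For (d), take $u=\alpha+x/2$, $v=\alpha+x$ and $b=\alpha+(1-\rho/2)x-x^2$. As $x\downarrow0$, the right-hand side of \eqref{eqratio} tends to $2/(2-\rho)$, and $D(b)$ tends to $0$ through positive values. If $x=x_n$ tends to $0$ slowly enough, we therefore have $\ell_n\to\infty$, $\ell_n=o(n)$ and $\limsup r_n\le2/(2-\rho)$. Part (b) completes the proof.
\end{proof}

Parts (a) and (c) show that sample means are asymptotically the hardest events of a finite i.i.d.\ model. Parts (a) and (b) also apply to every finite Markov chain, with $\alpha\le1/2$ a lower bound on its nonzero initial and transition probabilities. We do not claim that $s(\alpha,\rho)$ is optimal for each individual chain.

The next example shows that the positions in (b) must be allowed to depend on the path.

\begin{example}
\label{exfixed}
Let the $X_i$ be i.i.d.\ Bernoulli variables with parameter $\alpha<1/2$. By the expansion \eqref{eqskew} in Appendix~\ref{appfinite}, we can fix $u$, $v$ and $b>\alpha$ so that the right-hand side of \eqref{eqratio} is less than $2/(2-\rho)$.

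Put $N=\lfloor\sqrt n\rfloor$, $j=\lceil\log_2N\rceil$ and $m=\lfloor(n-j)/N\rfloor$. Use the first $j$ variables to select, through a surjective map, one of $N$ subsequent blocks of length $m$. Let $A_n$ be the event that the mean of the selected block is at least $b$. Then $\ell_n\sim D(b)\sqrt n$, so $\liminf r_n\ge2/(2-\rho)$.

Suppose now that a sampler tilts only within a fixed set of at most $\rho n$ positions, with laws that may still depend on the past. Some block contains at most $k'=\lfloor\rho n/N\rfloor$ of these positions, and $k'/m\to\rho$. We restrict $\EX_P[L_n\idf_{A_n}]$ to the event that this block is selected, which has probability at least $\alpha^j$, and integrate backwards in time. The steps after the block contribute at least $1$, by Jensen's inequality. The block contributes at least $V_{k'}(\{M_m\ge b\})$. The earlier steps contribute at least $\alpha^{2j}$, by the Cauchy--Schwarz inequality. Since $j=O(\log n)$, \eqref{eqlower} shows that such samplers obey the bound \eqref{eqratio}. They therefore fall short of $2/(2-\rho)$.\eex
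\end{example}

\subsection{Convex Gaussian events}

For Gaussian variables, the one-step inequality follows from the next lemma. It is a form of a convexity theorem of Chen \cite{chen}, and Appendix~\ref{appgauss} gives a proof of the case that we use.

\begin{lemma}
\label{lemgauss}
Let $f\ge0$ be bounded and log-concave on $\reals$, with mean $1$ under $\cN(0,1)$. Then $t\mapsto\log\|f\|_t$ is concave on $(0,\infty)$.
\end{lemma}

\begin{theorem}
\label{thmgauss}
Let $P=\cN(0,1)^{\otimes n}$, and let $A_n\subset\reals^n$ be convex Borel sets with $0<p_n\to0$ and $\log\ell_n=o(n)$. Then $\liminf r_n\ge2/(2-\rho)$. For the sample mean of Example~\ref{exgauss}, $r_n\to2/(2-\rho)$.
\end{theorem}

\begin{proof}
Marginals of log-concave functions are log-concave \cite{prekopa}. Hence $h_i$ is log-concave, and $f_i$ is a bounded log-concave function of $X_i$ for each value of the past. For $s=2/(2-\rho)$, we have $\rho s/2+(1-\rho)s=1$, so Lemma~\ref{lemgauss} gives \eqref{eqrh} at every step. Corollary~\ref{cormain}(a) proves the first claim.

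For the second, apply \eqref{eqlower} with $\nu_1=\cN(u,1)$ and $\nu_0=\cN(2u,1)$, where $u>1/(2-\rho)$. The sample mean of $Y$ tends to $(2-\rho)u>1$, and the right-hand side of \eqref{eqlower} is $(2-\rho)u^2$. Letting $u\downarrow1/(2-\rho)$ and recalling that $\ell_n\sim n/2$ gives $\limsup r_n\le2/(2-\rho)$.
\end{proof}

Combined with Example~\ref{exgauss}, this shows that the Gaussian sample mean admits an efficient sampler with budget $k_n$ if and only if $k_n/n\to1$.

\subsection{One untilted variable}

With unbounded variables, a single untilted step can matter, however its position is chosen. The first example shows that convexity cannot be dropped from Theorem~\ref{thmgauss}.

\begin{example}
Let $\mu=\cN(0,1)$ and $A_n=\{\max_iX_i\ge\sqrt n\}$, so that $\ell_n\sim n/2$. Apply Proposition~\ref{proplower} with $k=n-1$, $\nu_1=\mu$, and $\nu_0$ equal to $\mu$ conditioned on $[\sqrt n,\infty)$. This gives
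\be
V_{n-1}(A_n)\ge\frac{\mu([\sqrt n,\infty))}{16}\ge\frac{p_n}{16n}.
\ee
Thus $r_n\to1$ for every $\rho<1$.\eex
\end{example}

\begin{example}
Let $\mu$ be the exponential law of mean $1$, and let $A_n=\{M_n\ge b\}$, where $M_n$ is the sample mean and $b>2$. Then $\ell_n/n\to I(b)=b-1-\log b$. Take $k=n-1$, let $\nu_1$ be the exponential law of mean $2$, and let $\nu_0$ be $\mu$ conditioned to exceed $n(b-2+\delta)$. Then $Y\in A_n$ with probability tending to one, $H(\nu_1|\mu)=1-\log2$, and $\log\phi_0(Y_n)=n(b-2+\delta)$. Proposition~\ref{proplower} gives, as $\delta\downarrow0$,
\be
\limsup_{n\to\infty}-\frac1n\log V_{n-1}(A_n)\le b-2\log2<2I(b).
\ee
The restriction $b\le2$, found in \cite{gt} for partial exponential tilting, is therefore necessary for every sampler with budget $n-1$.\eex
\end{example}

\subsection{Diffusion processes}

Let $(B_t)_{0\le t\le T}$ be a Brownian motion in $\reals^d$ under $P$, with its augmented filtration $(\cF_t)$. An event $A\in\cF_T$ can be, for instance, any event of a strong solution of a stochastic differential equation driven by $B$.

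A sampler now adds a progressively measurable drift $w_t$ to the noise. We require that $\int_0^T|w_t|^2dt<\infty$ almost surely and that the Girsanov density be a martingale. The likelihood factor is
\be
L_t=\exp\Big(-\int_0^tw\cdot dB+\frac12\int_0^t|w|^2\,dt'\Big).
\ee
Let $V^{\rho}(A)$ be the infimum of $\EX_P[L_T\idf_A]$ over all drifts for which $\{t:w_t\ne0\}$ almost surely has measure at most $\rho T$. In this setting, the worst case can be computed exactly.

\begin{theorem}
\label{thmdiff}
For all $p,\rho\in(0,1)$,
\be
\max_{A\in\cF_T:\ P(A)=p}V^{\rho}(A)=p^{2/(2-\rho)}.
\ee
The maximum is attained by $A=\{Z_T=0\}$, where $Z$ is the Feller diffusion
\be
dZ_t=\sqrt{2Z_t}\,dB^1_t,\qquad Z_0=T\log(1/p).
\label{eqfeller}
\ee
\end{theorem}

\begin{proof}
Put $s=2/(2-\rho)$. Both bounds use the following identity. If $dY=y\cdot dB+\beta\,dt$, then
\be
L_te^{Y_t}=e^{Y_0}\,\cE_t\,\exp\int_0^t\Big(\beta+\frac{|y|^2}{2}+|w|^2-w\cdot y\Big)dt',
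\label{eqito}
\ee
where $\cE$ is the stochastic exponential of $\int(y-w)\cdot dB$.

We begin with the upper bound. Fix $A$ and $\delta>0$, and let $h_t=\delta+P(A\mid\cF_t)$. By martingale representation, $dh=h\,z\cdot dB$ with $\int_0^T|z|^2dt<\infty$ almost surely. Divide $[0,T]$ into $N$ equal intervals, and let $S_N$ consist of the initial fraction $\rho$ of each. Then
\be
G_t^N=\int_0^t(\rho-\idf_{S_N})|z|^2\,dt'
\ee
tends to $0$ as $N\to\infty$, almost surely and uniformly in $t$. This is seen by approximating each path of $|z|^2$ in $L^1$ by step functions.

Given $K>0$, let $\tau$ be the first time at which $G^N_t=\delta$, or $\int_0^t|z|^2dt'=K$, or $t=T$. Choose $w=\frac s2z\idf_{S_N}$ up to $\tau$, and $w=0$ afterwards. This drift respects the budget and satisfies Novikov's condition.

For $Y=s\log h$, the integrand in \eqref{eqito} equals $\frac{s^2}4(\rho-\idf_{S_N})|z|^2$ up to $\tau$, because $s-1=\rho s/2$. Hence $L_\tau h_\tau^s\le(p+\delta)^se^\delta\cE_\tau$. Moreover, $\idf_A\le h_\tau^s$ if $\tau=T$, and $\idf_A\le\delta^{-s}h_\tau^s$ in all cases. With the probability measure $P^*=\cE_\tau P$, we obtain
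\be
\EX_P[L_T\idf_A]\le(p+\delta)^se^\delta\,\big[1+\delta^{-s}P^*(\tau<T)\big].
\label{eqdiffup}
\ee

Under $P^*$, the bounded process $\log h$ has drift at least $(s-1)|z|^2/2$ up to $\tau$. Therefore
\be
\EX_{P^*}\int_0^\tau|z|^2dt\le C_\delta=\frac{2\log(1+1/\delta)}{s-1}.
\ee
We also have $\EX_P[\cE_\tau^2]\le e^{4K}$, since $|sz-w|\le2|z|$. The Markov and Cauchy--Schwarz inequalities now give
\be
P^*(\tau<T)\le\frac{C_\delta}{K}+e^{2K}P\Big(\sup_tG_t^N\ge\delta\Big)^{1/2}.
\ee
Letting $N\to\infty$, then $K\to\infty$, and then $\delta\to0$ in \eqref{eqdiffup} proves that $V^\rho(A)\le p^s$.

We turn to the lower bound. The process $2Z$ is a squared Bessel process of dimension zero. Hence \eqref{eqfeller} has a unique strong solution, which is nonnegative and satisfies $P(Z_T=0)=e^{-Z_0/T}=p$ \cite[Chap.~XI]{ry}.

Consider any sampler within the budget. Mixing it with $P$ multiplies its drift by a scalar process, so we may assume, as in \eqref{eqmix}, that $L_t$ is bounded by a constant. Set $\chi_t=0$ during the first $(1-\rho)T$ units of time in which $w_t=0$, and $\chi_t=1$ at all other times. This process is progressively measurable, and $\int_0^T\chi\,dt=\rho T$. For $\delta>0$, define $\theta_t$ by
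\be
\frac1{\theta_t}=\delta+\Big(1-\frac\rho2\Big)T-\int_0^t\Big(1-\frac{\chi}{2}\Big)dt'.
\ee
Then $\theta_t>0$, $\theta_T=1/\delta$ and $\dot\theta=(1-\chi/2)\theta^2$.

Take $Y=-\theta Z$. In \eqref{eqito}, we have $|y|^2=2\theta^2Z$ and $\beta=-(1-\chi/2)|y|^2/2$. Since $w=0$ wherever $\chi=0$, the integrand is
\be
\frac{\chi|y|^2}{4}+|w|^2-w\cdot y=\chi\,\Big|w-\frac y2\Big|^2\ge0 .
\ee
Thus $L_te^{-\theta_tZ_t}$ is a bounded local submartingale, and so a submartingale. It follows that
\be
\EX_P[L_Te^{-Z_T/\delta}]\ge\exp\Big(-\frac{Z_0}{\delta+(1-\rho/2)T}\Big).
\ee
As $\delta\to0$, dominated convergence gives $\EX_P[L_T\idf_{Z_T=0}]\ge p^s$.
\end{proof}

The proof shows that fine periodic schedules approach the bound for every event, in contrast with Example~\ref{exfixed}. It also explains why the Feller diffusion is extremal. The value of $\theta_0$ depends only on the total tilting time, so no schedule, adaptive or not, has an advantage.

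\appendix

\section{One-step inequality on finite spaces}
\label{appfinite}

We prove Lemma~\ref{lemfinite} in three parts, writing $s=s(\alpha,\rho)$.

\subsection{Size of the constant}

Put $m=\rho u+(1-\rho)v$ and $J=2\rho D(u)+(1-\rho)D(v)$. The ratio $D(m)/J$ is continuous on $[0,1]^2$ away from $(\alpha,\alpha)$, and it is less than $1$ there because $D$ is strictly convex. By the Cauchy--Schwarz inequality,
\be
(\rho x+(1-\rho)y)^2\le(1-\rho/2)\,(2\rho x^2+(1-\rho)y^2),
\label{eqcs}
\ee
with equality for $y=2x$. Since $D$ is quadratic to leading order at $\alpha$, the upper limit of $D(m)/J$ at $(\alpha,\alpha)$ is $1-\rho/2$. Compactness then gives $1<s\le2/(2-\rho)$.

For $\alpha=1/2$, we have $D((1+x)/2)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$. Thus $\sqrt D$ is the Euclidean norm of a sequence of nonnegative convex functions, and so it is convex. Applying \eqref{eqcs} to $\sqrt{D(u)}$ and $\sqrt{D(v)}$ gives $D(m)\le(1-\rho/2)J$. Hence $s=2/(2-\rho)$.

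For $\alpha<1/2$, we have
\be
D(\alpha+x)=\frac{x^2}{2\alpha(1-\alpha)}\big(1-\kappa x+O(x^2)\big),\qquad\kappa=\frac{1-2\alpha}{3\alpha(1-\alpha)}>0 .
\ee
Taking $u=\alpha+x/2$ and $v=\alpha+x$ gives
\be
\frac{J}{D(m)}=\frac2{2-\rho}\Big(1-\frac{\kappa\rho(1-\rho)}{2(2-\rho)}\,x+O(x^2)\Big),
\label{eqskew}
\ee
which is less than $2/(2-\rho)$ for small $x>0$.

\subsection{Two points}

Consider two points of masses $\alpha$ and $1-\alpha$, and let $\EX_u$ be the expectation with masses $u$ and $1-u$. For $f>0$, the Gibbs variational formula reads $\log\|f\|_t=\max_u\{\EX_u\log f-D(u)/t\}$. Since $J\ge sD(m)$,
\be
\rho\log\|f\|_{s/2}+(1-\rho)\log\|f\|_s=\max_{u,v}\{\EX_m\log f-J/s\}\le\log\|f\|_1 .
\ee
This is \eqref{eqrh}. It extends to $f\ge0$ by continuity.

\subsection{Reduction to two points}

This part parallels Wolff's reduction of hypercontractive constants to the smallest atom \cite{wolff}. For $y\in[1,1/\alpha]$, let $\xi_y$ take the value $y$ with probability $\alpha$, and the value $z=(1-\alpha y)/(1-\alpha)$ otherwise. Then $\EX\xi_y=1$, and $\EX\xi_y^{s/2}$ decreases strictly and continuously in $y$ from $1$ to $\alpha^{1-s/2}$.

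Let $f$ be as in the lemma. Since $f\le1/\alpha$, we have $\alpha^{1-s/2}\le\EX f^{s/2}\le1$, so there is a $y$ with $\EX f^{s/2}=\EX\xi_y^{s/2}$. By the two-point case, it suffices to prove that
\be
\EX f^s\le\EX\xi_y^s .
\label{eqcomp}
\ee
If $y=1$, then $f=1$. If $y=1/\alpha$, then $\EX f^s\le\alpha^{1-s}=\EX\xi_y^s$. We may thus assume that $0<z<y$.

Let $y^*=\max f$. Set aside mass $\alpha$ from a point where $f=y^*$, and apply Jensen's inequality to the remaining mass. This gives $\EX f^{s/2}\le\EX\xi_{y^*}^{s/2}$, so $y^*\le y$.

By Descartes' rule of signs for real exponents, a nontrivial linear combination of $j$ distinct powers of $x$ has at most $j-1$ positive zeros, counted with multiplicity. The case $j=3$ shows that we can choose $a_0,a_1,a_2$ so that
\be
\psi(x)=x^s-a_2x-a_1x^{s/2}-a_0
\ee
satisfies $\psi(z)=\psi'(z)=\psi(y)=0$. The case $j=4$ shows that $z$ is a double zero, that $y$ is a simple zero, and that there are no other positive zeros. Since $\psi$ is positive at infinity, $\psi\le0$ on $[0,y]$. Therefore $\EX\psi(f)\le0=\EX\psi(\xi_y)$, which is \eqref{eqcomp}.

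\section{Gaussian norms of log-concave functions}
\label{appgauss}

We prove Lemma~\ref{lemgauss} with the control representation of Bou\'e and Dupuis \cite{boue} and Borell \cite{borell}. For a Lipschitz function $F$ on $\reals$, a one-dimensional Brownian motion $B$ and $t>0$, it states that
\be
\frac1t\log\EX\,e^{tF(B_1)}=\sup_v\EX\Big[F\Big(B_1+\int_0^1v_\tau\,d\tau\Big)-\frac1{2t}\int_0^1v_\tau^2\,d\tau\Big],
\label{eqbd}
\ee
where $v$ ranges over bounded progressively measurable processes.

To verify this version, put $U(\tau,x)=\log\EX\,e^{tF(x+B_{1-\tau})}$. For $\tau<1$, this function is smooth, has a bounded derivative $U'$ in $x$, and solves $2\partial_\tau U+U''+U'^2=0$. By It\^o's formula, $t$ times the expectation in \eqref{eqbd} equals $U(0,0)-\frac12\EX\int_0^1(v-U')^2d\tau$, with $U'$ evaluated along the controlled path. The feedback control $v=U'$ therefore attains the supremum.

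If $F$ is also concave, then the expectation in \eqref{eqbd} is jointly concave in $(v,t)$, because $v^2/t$ is jointly convex. Its supremum over $v$ is thus concave in $t$.

Finally, let $f$ be as in the lemma, and put $F_j(x)=\sup_y\{\log f(y)-j|x-y|\}$. These functions are concave, Lipschitz and uniformly bounded above. As $j\to\infty$, they decrease to $\log f$, except possibly at the endpoints of the support of $f$. By dominated convergence, $\log\|f\|_t$ is the pointwise limit of the concave functions $\log\|e^{F_j}\|_t$, and so it is concave.

\end{document}
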